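\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\bt}{\tilde b}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Trade-offs Between Memory and Discounted Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andoni and Panigrahy showed that the best regret for predicting a binary sequence, with payoffs discounted over a window of size $n$, is $C\sqrt n+O(1)$, where $C\approx0.924$. Their optimal strategy comes from the Hermite equation. It is time-independent, but it stores a real number. We determine how far its memory can be reduced.

For deterministic time-independent strategies with $\Omega(\sqrt n)$ and $o(n)$ states, we find the exact trade-off curve between states and regret. It comes from the harmonic oscillator equation, and it becomes flat at regret $\frac{\pi\sqrt2}{3}\sqrt n\approx1.481\sqrt n$. A counter with about $1.481\sqrt n$ states attains this value, and no strategy with $o(n)$ states has a better constant. With $\sigma n$ states the best constant is $C+\Theta(e^{-2\sigma})$. In contrast, $O(\sqrt n)$ states suffice for any constant above $C$ if the strategy may read the time or make random transitions.
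\end{abstract}

\section{Introduction}

A player watches bits $b_1,b_2,\ldots\in\{\pm1\}$ and places a bet $\bt_t\in[-1,1]$ on each bit before seeing it. Old rounds are discounted by a factor $\rho=1-1/n$, where $n$ is the \emph{window size}. At time $T$, the player's \emph{payoff} and the \emph{height} of the sequence are
$$
A_T=\sum_{t\le T}\rho^{T-t}b_t\bt_t,\qquad h_T=\sum_{t\le T}\rho^{T-t}b_t .
$$
If the bits are the moves of a stock, then $|h_T|$ is the payoff of the better of the two fixed positions, long and short. The \emph{regret} of a strategy is the supremum of $|h_T|-A_T$ over all sequences and all $T\ge0$.

Andoni and Panigrahy \cite{AP} found that the optimal regret is $C\sqrt n+O(1)$, where $C=0.9241\ldots$ is the positive root of $y\erfi(y)=e^{y^2}/\sqrt\pi$. After both axes are divided by $\sqrt n$, their payoff as a function of the height is
\begin{equation}\label{eq:H}
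H(y)=\frac{y\erfi(y)-e^{y^2}/\sqrt\pi}{\erfi(C)},\qquad\text{which solves}\qquad \tfrac12H''-yH'+H=0,
\end{equation}
with the slope capped at $\pm1$. The function $H$ is even and convex, with $H(C)=0$ and $H'(C)=1$.

The purpose of discounting in \cite{AP} is to obtain \emph{time-independent} strategies, and Claim 2.1 there says that knowing the time does not help. However, the optimal strategy stores $h_t$, and updates it by subtracting $h_t/n$ and adding the new bit. A typical height has order $\sqrt n$, so the subtracted amount has order $1/\sqrt n$. Following this slow decay seems to take about $n$ states, although an integer counter of the same range has only about $\sqrt n$.

In this paper we ask whether the extra states are necessary. A strategy need not store the height at all. It could, for instance, wait for a rare pattern in the input and forget a whole unit at once. The question is also invisible at the level of orders of magnitude, since a counter already has regret $O(\sqrt n)$. We show that the extra states are necessary, and that without them the optimal regret is about $60\%$ larger.

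\subsection{Statement of Results}

A \emph{machine} has a finite set of states, a start state, a bet $\bt(v)\in[-1,1]$ for each state $v$, and a next state for each pair of a state and a bit. Let $R(n,S)$ be the infimum of the regret over machines with at most $S$ states. Define
$$
s_*=\frac{\pi\sqrt2}{3}=1.4809\ldots,\qquad
\Gamma(s)=s+\frac{2\cos(s/\sqrt2)-1}{\sqrt2\,\sin(s/\sqrt2)}\quad\text{for }0<s\le s_* .
$$
With $\theta=s/\sqrt2$ we have $\Gamma'(s)=\cos\theta\,(1-2\cos\theta)/(2\sin^2\theta)$. Thus $\Gamma$ decreases from $\infty$ to $\Gamma(s_*)=s_*$.

\begin{theorem}[Main]\label{thm:main}
Let $S=S(n)$ and $n\to\infty$.
\begin{enumerate}
\item If $S/\sqrt n\to s\in(0,\infty]$ and $S/n\to0$, then
$$R(n,S)/\sqrt n\ \to\ \Gamma(\min\{s,s_*\}).$$
A saturating counter attains this limit.
\item There are absolute constants $c_1,c_2>0$ such that, if $S/n\to\sigma\in(0,\infty)$, then
$$C+c_1e^{-2\sigma}-o(1)\ \le\ R(n,S)/\sqrt n\ \le\ C+c_2e^{-2\sigma}+o(1).$$
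\end{enumerate}
\end{theorem}

So the leading constant does not move as the number of states grows from $s_*\sqrt n$ to any $o(n)$. By Part 2, for small fixed $\eps$ and large $n$, the least number of states giving regret $(C+\eps)\sqrt n$ is
$$\tfrac12\,n\ln(1/\eps)+O(n),$$
with an absolute implied constant.

To prove the theorem, we show that every machine behaves as if it stored a rounded height, and paid one unit of payoff for each unit of rounding. A counter cancels the decay by rounding. Its rescaled payoff function therefore satisfies, in place of \eqref{eq:H}, the forced oscillator equation
\begin{equation}\label{eq:osc}
\tfrac12g''+g+|y|=0 .
\end{equation}
The main step is to show that every machine with $o(n)$ states pays as much for rounding as the counter does. This follows from an inequality for random walks that are pushed in one direction (Lemma~\ref{lem:push}). The same inequality shows that avoiding the cost near height $y\sqrt n$ takes $n/(2|y|)$ states per unit of $y$. This density is not integrable at $0$, which explains the logarithm above.

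\paragraph{Clocks and coins.}
The lower bound is a cost of being both deterministic and time-independent. Dropping either requirement gives a quadratic saving.

\begin{theorem}\label{thm:clock}
If bets and transitions may depend on the time, then for fixed $\eps\in(0,1)$ and large $n$, regret $(C+\eps)\sqrt n$ is achievable with $O(\sqrt n/\eps^2)$ states. If instead transitions may be random, then $2\lceil C\sqrt n\rceil+1$ states suffice to have $|h_T|-\E A_T\le C\sqrt n+O(1)$ for every fixed sequence and every $T$.
\end{theorem}

Both strategies are simple roundings of the one in \cite{AP}. They appear in Appendix~\ref{apx:clock}.

\subsection{Related Work}

Cover \cite{Cover} found the optimal regret for a fixed horizon. Harvey, Liaw, Perkins and Randhawa \cite{HLPR} found the optimal undiscounted anytime regret for two experts; their constant $\gamma$ equals $\sqrt2\,C$. Discounted regret is studied in \cite{CZ,KP,AP}, and recently, for many discount factors at once, in \cite{YYZ1,YYZ2}. These results do not limit the number of states.

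Inference with finite memory goes back to Hellman and Cover \cite{HC} and Leighton and Rivest \cite{LR}. For estimating the bias of a coin, deterministic machines match randomized ones up to a constant factor \cite{BOS}, unlike in our problem. Closest to us are Meron and Feder \cite{MF}, who consider the long-run average regret of the same machines. They show that the optimal excess rate of mistakes is asymptotically $1/(2S)$, attained by a saturating counter. This agrees with the end $\Gamma(s)\sim1/s$ of our curve as $s\to0$. For other losses, they and Dar and Feder \cite{DF} round an exponential average to a uniform grid; Lemma~\ref{lem:grid} uses a non-uniform version of that machine. For long-run averages, the worst input repeats one cycle of the machine. With discounting, the passage between cycles contributes at the same order. We know of no earlier result on how the leading constant of the discounted regret depends on the number of states.

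Several of our tools adapt classical ones. Touching a limit of discrete value functions with a parabola is the method of viscosity solutions \cite{BS}. Claim~\ref{clm:tanaka} is the discrete Tanaka formula, and the reflected walk in Lemma~\ref{lem:cost} is Lindley's recursion \cite{Lindley}. Lemma~\ref{lem:push} was suggested by Krylov's parabolic estimate \cite{Krylov}, and its proof resembles the div--curl argument \cite{Tartar}. We prove the versions that we use.

\section{Finite-State Prediction Algorithms}

This section proves Theorem~\ref{thm:main}. We begin with a finite-state analogue of the recursive inequality in \cite[Lemma 2.2]{AP}. Discard all unreachable states. For $\lambda\ge0$, a \emph{$\lambda$-labeling} gives each state $v$ two real numbers $x(v),f(v)$, such that $f+|x|\le0$ at the start state, and
\begin{equation}\label{eq:label}
\rho f(v)+b\,\bt(v)+\lambda\ \ge\ f(v')+|x(v')-\rho x(v)-b|
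\end{equation}
whenever the bit $b$ leads from $v$ to $v'$.

\begin{lemma}\label{lem:label}
A machine with regret $R$ has a $0$-labeling with $|x|-f\le R$ at every state. Conversely, a machine with a $\lambda$-labeling has regret at most $\max_v(|x(v)|-f(v))+n\lambda$.
\end{lemma}

\begin{proof}
Let $U(v)$ and $V(v)$ be the suprema of $h_T-A_T$ and of $-h_T-A_T$ over all inputs that lead to $v$. Both are at most $R$, and both are nonnegative at the start state. Appending a bit gives
$$U(v')\ge\rho U(v)+b-b\,\bt(v),\qquad V(v')\ge\rho V(v)-b-b\,\bt(v).$$
Set $x=(U-V)/2$ and $f=-(U+V)/2$. The two inequalities together are \eqref{eq:label}. Also $|x|-f=\max\{U,V\}$ and $f+|x|=-\min\{U,V\}$.

For the converse, let $(x_t,f_t)$ be the label at time $t$. By \eqref{eq:label}, the triangle inequality and induction,
\begin{equation}\label{eq:inv}
A_T\ \ge\ f_T+|h_T-x_T|-\sum_{t\le T}\rho^{T-t}\lambda .
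\end{equation}
Hence $|h_T|-A_T\le|x_T|-f_T+n\lambda$.
\end{proof}

\paragraph{Passing to the limit.}
We prove the lower bounds first. Take a sequence of machines, along some $n\to\infty$, with at most $S(n)$ states and regret $(r+o(1))\sqrt n$, where $r<\infty$. We must bound $r$ from below. Label the machines as in Lemma~\ref{lem:label}, let $X$ be the set of values $x(v)$, and put
$$W_n(p)=\max_v\frac{p\,x(v)-f(v)}{\sqrt n},\qquad -1<p<1 .$$
This is the Legendre transform of the rescaled labels. It is convex and at most $r+o(1)$, and the start state shows that it is nonnegative. Along a subsequence, $W_n$ converges locally uniformly to a convex $W$ with $0\le W\le r$.

Call $p$ \emph{regular} if $W$ has a second-order Taylor expansion at $p$. Almost every $p$ is regular, and $W''$ is the density of the absolutely continuous part of the measure $dW'$.

Fix a regular $p$, write $\xi=W'(p)$, and let $\eta>0$ be small. Put the machine in a state attaining $W_n(p)$, and feed it $m=\lceil\eta^2n\rceil$ independent uniform bits. Let $(x_t,f_t)$ be the labels visited, and let
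$$e_t=x_t-\rho x_{t-1}-b_t$$
be the rounding errors. When we discuss this experiment, sums over $t$ run from $1$ to $m$, and $o(1)$ denotes a term that vanishes when first $n\to\infty$ and then $\eta\to0$. Constants in $O(\cdot)$ do not depend on $\eta$, provided $n$ is large in terms of $\eta$.

The next lemma says how much rounding the machine can afford.

\begin{lemma}\label{lem:budget}
At every regular $p$ we have $W''(p)>0$ and
$$L(p):=W(p)-\frac1{2W''(p)}\ \ge\ 0 .$$
Moreover, $x_0/\sqrt n\to\xi$, $\max_{t\le m}\E|x_t/\sqrt n-\xi|=o(1)$, and
$$\E\sum_t(|e_t|+pe_t)\le(L(p)+o(1))\,\frac m{\sqrt n}.$$
\end{lemma}

\begin{proof}
Take $\kappa>0$ with $\kappa W''(p)<1$, and let $P(q)=W(p)+\xi(q-p)+(q-p)^2/(2\kappa)$. Take $0<\eps<1-|p|$ so small that $W\le P$ on $[p-\eps,p+\eps]$, and define
$$\phi(y)=\max_{|q-p|\le\eps}\,(qy-P(q)),\qquad \Phi(x)=\sqrt n\,\phi(x/\sqrt n).$$
The function $\phi$ is convex, and $\phi'(y)$ is $p+\kappa(y-\xi)$ clipped to $[p-\eps,p+\eps]$. Also $y\phi'(y)-\phi(y)=P(\phi'(y))$.

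Let $Z_t=f_t-\Phi(x_t)$ and $\zeta_n=\max_{|q-p|\le\eps}|W_n(q)-W(q)|$, so that $\zeta_n\to0$. The definition of $W_n$ gives $Z_t\ge-\zeta_n\sqrt n$ for all $t$. Taking $q=p$ gives $Z_0\le\zeta_n\sqrt n$. Since $x_0/\sqrt n$ is a subgradient of $W_n$ at $p$, it tends to $\xi$.

Condition on the first $t-1$ bits, and write $x=x_{t-1}=y\sqrt n$. For large $n$,
\begin{align*}
\E f_t&\le\rho f_{t-1}-\E|e_t|,\\
\Phi(x_t)&\ge\Phi(\rho x+b_t)+pe_t-\eps|e_t|,\\
\E\,\Phi(\rho x+b_t)&\ge\Phi(\rho x)+\tfrac{\kappa}{2\sqrt n}\,\mathbf 1\big[|y-\xi|\le\tfrac{\eps}{2\kappa}\big],\\
\Phi(\rho x)&\ge\Phi(x)-x\phi'(y)/n=\rho\Phi(x)-P(\phi'(y))/\sqrt n .
\end{align*}
The first line is \eqref{eq:label}, and the others follow from the form of $\phi'$. Together they give
$$\E\big[Z_t+(1-\eps)|e_t|+pe_t\big]\le\rho Z_{t-1}+\beta(y)/\sqrt n,$$
where $\beta$ is a fixed bounded function that is continuous at $\xi$, with $\beta(\xi)=W(p)-\kappa/2$. Use $\rho Z_{t-1}\le Z_{t-1}+\zeta_n/\sqrt n$ and sum over $t$:
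\begin{equation}\label{eq:sum}
\E\sum_t\big((1-\eps)|e_t|+pe_t\big)\le\frac1{\sqrt n}\sum_t\E\,\beta(x_{t-1}/\sqrt n)+3\zeta_n\sqrt n .
\end{equation}
In particular $\E\sum_t|e_t|=O(m/\sqrt n)$. Since $x_t=\rho^tx_0+\sum_{i\le t}\rho^{t-i}(b_i+e_i)$, we obtain
$$\E|x_t-x_0|\le m|x_0|/n+\sqrt m+O(m/\sqrt n)=O(\eta\sqrt n).$$
So the right side of \eqref{eq:sum} is $(W(p)-\kappa/2+o(1))\,m/\sqrt n$.

The experiment does not depend on $\eps$ or $\kappa$. Using the bound on $\E\sum_t|e_t|$ already obtained, we may let $\eps\to0$. The left side is nonnegative, so $\kappa\le2W(p)$ for every admissible $\kappa$. Hence $W''(p)>0$, and letting $\kappa\to1/W''(p)$ finishes the proof.
\end{proof}

The equation $L=0$ is the Legendre transform of the Hermite equation. We will show that a shortage of states forces $L>0$.

\paragraph{Perturbed random walks.}
Let $B=b_1+\cdots+b_m$ and
$$G(y)=\E|B-y|-|y|=2\,\E(B-|y|)^+ .$$
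This function is $1$-Lipschitz and at most $\sqrt m$, and $\int G=m$. By the central limit theorem, $G(y\sqrt m)/\sqrt m$ tends uniformly to $G_0(y)=2\,\E(\mathcal N-|y|)^+$, where $\mathcal N$ is a standard normal. Hence
$$I:=\int G^2=(I_0+o(1))\,m^{3/2},\qquad\text{where } I_0=\int G_0^2 .$$

A \emph{perturbed walk} is a process $Y_t=Y_{t-1}+b_t-z_t$, $1\le t\le m$, where $Y_0$ is fixed and $z_t$ is a function of $b_1,\ldots,b_t$. Let $M=\E\sum_t|z_t|$. Let $\mu$ be the sum of the laws of $Y_0,\ldots,Y_{m-1}$, a measure with finite support. We smooth it with the tent $\Lambda(y)=(1-|y|)^+$, setting $\psi(y)=\int\Lambda(x-y)\,d\mu(x)$.

\begin{claim}\label{clm:tanaka}
For every $y$, we have $|\psi(y)-G(y-Y_0)|\le2M$.
\end{claim}

\begin{proof}
For a uniform bit $b$ we have $\E|x+b-y|-|x-y|=\Lambda(x-y)$. Summing over the steps, $\E|Y_m-y|-|Y_0-y|$ is within $M$ of $\psi(y)$. It is also within $M$ of $G(y-Y_0)$, because $\E|Y_m-Y_0-B|\le M$.
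\end{proof}

Now suppose that $z_t\ge0$ always, and call step $t$ a \emph{push} if $z_t>0$. The next lemma says that frequent small pushes must land on many different points, however the pushes are chosen.

\begin{lemma}\label{lem:push}
Let $Q(x)$ be the expected number of pushes at times $t<m$ with $Y_t=x$. Then
$$\sum_xQ(x)^2\ \le\ 2\,\E\sum_t\int_{Y_t}^{Y_t+z_t}\psi(y)\,dy+2\max\psi .$$
\end{lemma}

\begin{proof}
Let $J(y)$ be the expected number of $t$ with $Y_t\le y<Y_t+z_t$. The expectation in the statement equals $\int J\psi$. Let $N(y)=\Pr[Y_m>y]-\mathbf 1[Y_0>y]$. Counting moves between $(-\infty,y]$ and $(y,\infty)$ gives
$$J(y)+N(y)=\tfrac12\mu\big((y-1,y]\big)-\tfrac12\mu\big((y,y+1]\big)=:D(y).$$
We integrate this identity in two ways. First, $D=-\psi'/2$ almost everywhere, so $\int D\psi=0$. Second, let a bar denote the average of the left and right limits of a function. Then $\bar D(y)=\int k(x-y)\,d\mu(x)$ for an odd function $k$, so $\int\bar D\,d\mu=0$. Subtracting,
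$$\int\bar J\,d\mu-\int J\psi=\int(N*\Lambda-\bar N)\,d\mu .$$
If $u$ is a unit step function with its jump at $a$, then $|(u*\Lambda)(x)-\bar u(x)|\le\Lambda(x-a)/2$. The function $N$ is an average of such steps minus one more. So the right side is at most $\frac12\E\psi(Y_m)+\frac12\psi(Y_0)\le\max\psi$.

Finally, $J$ is nonnegative and right-continuous, so $\bar J(x)\ge J(x)/2\ge Q(x)/2$. Also $\mu(\{x\})\ge Q(x)$. Hence $\sum_xQ(x)^2\le2\int\bar J\,d\mu$.
\end{proof}

\paragraph{The cost of having few states.}
We now record where the states lie. Take the counting measure of $X/\sqrt n$. Divide it by $n$ in Part 2, and by $\sqrt n$ in Part 1 when $s<\infty$. Along a further subsequence it converges vaguely to a measure $\nu$, of mass at most $\sigma$ or $s$ respectively. No measure is needed when $s=\infty$.

Let $d$ be the derivative of the distribution function of $\nu$, which exists and is finite almost everywhere. Lemma~\ref{lem:budget} gives $W''\ge1/(2r)$, so the inverse of $W'$ is Lipschitz. Hence, for almost every $p$, the point $W'(p)$ is nonzero and $d$ exists there. The image of the measure $W''dp$ under $W'$ gives each interval at most its length. Therefore
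\begin{equation}\label{eq:mass}
\int_{-1}^1d(W'(p))\,W''(p)\,dp\le\int d\le\nu(\R).
\end{equation}

\begin{lemma}\label{lem:cost}
For almost every $p$, with $\xi=W'(p)$, the following hold.
\begin{itemize}
\item[(a)] In Part 1, $L(p)\ge|\xi|+p\xi$.
\item[(b)] In Part 1 with $s<\infty$, $d(\xi)\ge1$.
\item[(c)] In Part 2, $L(p)\ge I_0\,(1-|p|)\,|\xi|\,\big(1-2|\xi|d(\xi)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry assume $\xi>0$, and run the experiment of Lemma~\ref{lem:budget}. Put $\delta=\xi/\sqrt n$, and note that $m\delta=O(\eta\sqrt m)$ and $m\delta\to\infty$. Write
$$x_t=x_{t-1}+b_t-\delta+e'_t,\qquad E_\pm=\frac1{m\delta}\,\E\sum_t(e'_t)^\pm,$$
where $(\cdot)^\pm\ge0$ are the positive and negative parts. Since $e'_t-e_t=\delta-x_{t-1}/n$, Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:budget}
(1+p)E_++(1-p)E_-\le L(p)/\xi+o(1).
\end{equation}
In particular $E_\pm=O(1)$.

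Define $Y_0=x_0$ and $Y_t=\min\{Y_{t-1}+b_t,\ x_t\}$. This is a perturbed walk with $z_t\ge0$. Every push lands in $X$, so $Q$ is supported on $X$. The difference $\Delta_t=x_t-Y_t$ is nonnegative, vanishes at time $0$ and at every push, and satisfies $\Delta_t-\Delta_{t-1}=e'_t-\delta+z_t$. Checking the cases $z_t=0$ and $z_t>0$ gives
$$z_t\le\delta+(e'_t)^-,\qquad \delta\,\mathbf 1[z_t=0]\le(e'_t)^++\Delta_{t-1}-\Delta_t .$$
Summing, we get
\begin{equation}\label{eq:reflect}
\E\sum_t(z_t-\delta)^+\le m\delta E_-,\qquad m-\sum_xQ(x)\le1+mE_+ .
\end{equation}
Thus $M=O(m\delta)$, and $\max\psi=O(\sqrt m)$ by Claim~\ref{clm:tanaka}.

\smallskip
\emph{Proof of (a).} Lemma~\ref{lem:push} gives $\sum_xQ(x)^2\le2(M+1)\max\psi=O(n)$. Since $S=o(n)$, Cauchy--Schwarz gives $\sum_xQ(x)=O(\sqrt{Sn})=o(m)$. So $E_+\ge1-o(1)$ by \eqref{eq:reflect}, and \eqref{eq:budget} yields $L(p)\ge(1+p)\xi$.

\smallskip
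\emph{Proof of (c).} We repeat this argument with weights. Let $\hat G(x)=G(x-x_0)$ and $K=I^{-1}\sum_xQ(x)\hat G(x)$, so $K=O(1)$. By the Lipschitz bound on $G$ and Claim~\ref{clm:tanaka},
$$\int\hat G\,d\mu\ge\int\hat G\psi-m\ge I-2Mm-m=(1-o(1))I .$$
By \eqref{eq:reflect}, replacing $\mu$ with $Q$ loses at most $\sqrt m\,(1+mE_+)$. Hence
\begin{equation}\label{eq:Klow}
K\ge1-E_+/I_0-o(1).
\end{equation}
For a push at time $t$, Claim~\ref{clm:tanaka} gives
$$\int_{Y_t}^{Y_t+z_t}\psi\le\delta\,(\hat G(Y_t)+\delta)+\sqrt m\,(z_t-\delta)^++2Mz_t .$$
The quantities $M^2$, $m\delta^2$ and $\sqrt m$ are all $o(\delta I)$. So Lemma~\ref{lem:push} and \eqref{eq:reflect} give
$$\sum_xQ(x)^2\le2\delta I\,\big(K+E_-/I_0+o(1)\big).$$
As $n\to\infty$, vague convergence with bounded mass gives
$$\frac1{mn}\sum_{x\in X}\hat G(x)^2\to\int G_0\Big(\frac{y-\xi}\eta\Big)^2d\nu(y)=\eta\,\big(I_0\,d(\xi)+o(1)\big).$$
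For the last equality, write $G_0^2$ as a mixture of indicators of centered intervals, and use that $\nu([\xi-a,\xi+a])/(2a)$ is bounded and tends to $d(\xi)$ as $a\to0$. Thus $\sum_{x\in X}\hat G(x)^2=\sqrt n\,I\,(d(\xi)+o(1))$.

Put $\alpha=2\xi d(\xi)$. Cauchy--Schwarz now gives $K^2\le\alpha(K+E_-/I_0)+o(1)$. Pass to a limit point of $(K,E_+,E_-)$. There $K\le\alpha+E_-/I_0$: this is clear if $K\le\alpha$, and otherwise follows by dividing by $K$. With \eqref{eq:Klow} we get $E_++E_-\ge I_0(1-\alpha)$, and \eqref{eq:budget} proves (c).

\smallskip
\emph{Proof of (b).} This time use $x_t$ itself as the perturbed walk, with $z_t=\delta-e'_t$. Again $M=O(\eta\sqrt m)$. For small $\eta$, Claim~\ref{clm:tanaka} gives $\psi=\Omega(\sqrt m)$ on $[x_0,x_0+\sqrt m]$.

For $u\in X$, let $u'$ be the next point of $X$, or $\infty$ if there is none. Put $a(u)=\min\{1,(u'-u-1)^+\}$. If $a(u)>0$, then
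$$\psi(u)=\sum_{x\in(u-1,u]}\mu(\{x\})\,(x+1-u).$$
For each $x$ in this sum, $x+1$ is at distance at least $(x+1-u)a(u)$ from $X$. So the bit $+1$ forces a perturbation at least that large. The intervals $(u-1,u]$ with $a(u)>0$ are disjoint, and hence $M\ge\frac12\sum_u\psi(u)a(u)$.

It follows that the sum of $a(u)$ over $X\cap[x_0,x_0+\sqrt m]$ is $O(\eta)$, which is less than $1$. So this interval contains at least $\sqrt m-1$ points of $X$. In the limit, $\nu([\xi,\xi+\eta])\ge\eta$ for all small $\eta$.
\end{proof}

It remains to solve the resulting differential inequalities.

\begin{lemma}\label{lem:low1}
In Part 1, $r\ge\Gamma(\min\{s,s_*\})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cost}(a,b) and \eqref{eq:mass},
$$0\le W\le r,\qquad 0<\frac1{2W''}\le W-pW'-|W'|\ \ \text{a.e.},\qquad\int_{-1}^1W''\le s .$$
These conditions are preserved by the reflection $p\mapsto-p$ and by averaging. So we may assume that $W$ is even.

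On $(0,1)$ we then have $W'\ge0$. Put $w=W-(1+p)W'$, using right derivatives. Since $dw=-(1+p)\,dW'$, the function $w$ is nonincreasing. It is positive, and $(w^2)'=-2(1+p)wW''\le-(1+p)$ almost everywhere. Also $w(0+)\le W(0)$. With $a=\sqrt{1+2W(0)^2}$, we conclude that $2w^2\le a^2-(1+p)^2$. Thus $a\ge2$ and
$$W''(p)\ge\frac1{\sqrt2\sqrt{a^2-(1+p)^2}}\qquad\text{a.e.\ on }(0,1).$$
Let $\theta=\int_1^2(a^2-z^2)^{-1/2}dz=\arcsin(2/a)-\arcsin(1/a)$, which is at most $\pi/3$. Integrating the last bound gives $s\ge\sqrt2\,\theta$ and
$$r\ge W(0)+\int_0^1(1-p)W''(p)\,dp\ge\sqrt2\,\theta+\sqrt{(a^2-4)/2}.$$
Expanding $\sin(\arcsin(2/a)-\theta)=1/a$ gives $\sqrt{a^2-4}=(2\cos\theta-1)/\sin\theta$. So $r\ge\Gamma(\sqrt2\,\theta)$. Since $\sqrt2\,\theta\le\min\{s,s_*\}$ and $\Gamma$ is decreasing, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:low2}
In Part 2, if $r\le C+\eps$ with $0<\eps\le10^{-4}$, then $\sigma\ge\frac12\ln(1/\eps)-O(1)$. Consequently $r\ge C+c_1e^{-2\sigma}$.
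\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. By Lemma~\ref{lem:budget}, the measure $\tau=dW'-dp/(2W)$ is nonnegative. We first show that it is small.

Let $W_*$ be the Legendre transform of $H$. By \eqref{eq:H}, it is positive, $W_*''=1/(2W_*)$, and $W_*(\pm1)=C$. The function $u=W_*-pW_*'=-H(W_*')$ is positive on $(-1,1)$ and vanishes at $\pm1$. It satisfies $u'=-p/(2W_*)$ and $u''=-u/(2W_*^2)$.

Put $V=W-W_*$. Convexity of $z\mapsto1/(2z)$ gives $\tau\le dV'+V\,dp/(2W_*^2)$. Integrating by parts,
$$\int u\,d\tau\le\limsup_{a\uparrow1}\big[uV'-u'V\big]_{-a}^{a}\le\eps/C .$$
Here $uV'\to0$ at both ends, because $(1-|p|)W'(p)\to0$ for a bounded convex function. So $\tau(U)=O(\eps)$ for $U=[-0.95,0.95]$.

The absolutely continuous part of $\tau$ has density $LW''/W\ge L/2$. With $\alpha=2|W'|\,d(W')$, Lemma~\ref{lem:cost}(c) therefore gives
\begin{equation}\label{eq:deficit}
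\int_U|W'|\,(1-\alpha)^+\,dp=O(\eps).
\end{equation}

Extend $W$ continuously to $[-1,1]$, and let $w_0=W(p_0)$ be its minimum. From $W''\ge1/(2r)$ we get $r\ge(1+|p_0|)^2/(4r)$, so $|p_0|\le2r-1\le0.9$. On $U$ we have $|W'|\le20$, hence $W\le w_0+20|p-p_0|$. Since also $\int_Udp/(2W)\le40$, it follows that $w_0=\Omega(1)$.

Write $t=|p-p_0|$, and let $U'\subset U$ be the set where $\sqrt\eps\le t\le0.05$. On $U'$,
$$\frac t2\le|W'|\le\frac t{2w_0}+\tau(U),\qquad\text{so}\qquad 4W|W'|\le2t\,(1+O(t))\quad\text{and}\quad4W(W')^2\ge w_0\eps .$$
By \eqref{eq:mass}, the bound $W''\ge1/(2W)$, and \eqref{eq:deficit},
$$\sigma\ge\int_{U'}\frac{\alpha\,dp}{4W|W'|}\ge\int_{U'}\frac{dp}{4W|W'|}-\frac1{w_0\eps}\int_U|W'|(1-\alpha)^+dp\ge\int_{\sqrt\eps}^{0.05}\frac{dt}t-O(1).$$
This is the first assertion. It implies $r-C\ge\min\{10^{-4},e^{-2\sigma-O(1)}\}$, which gives the second.
\end{proof}

\paragraph{Matching machines.}
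We turn to the upper bounds. A saturating counter has states $X=\{-\frac{S-1}2,-\frac{S-3}2,\ldots,\frac{S-1}2\}$. It moves from $x$ to $x+b$, unless that would leave $X$, in which case it stays.

\begin{lemma}\label{lem:counter}
If $0<s=(S-1)/\sqrt n\le s_*$, then a saturating counter with $S$ states achieves regret at most $\Gamma(s)\sqrt n+2$.
\end{lemma}

\begin{proof}
Let $\theta=s/\sqrt2$. For $0\le y\le s/2$ define
$$w(y)=\frac1{\sqrt2}\Big(\frac{2-\cos\theta}{\sin\theta}\cos(\sqrt2\,y)-\sin(\sqrt2\,y)\Big).$$
Then $w$ decreases to $w(s/2)=\Gamma(s)-s\ge0$. Also $w''=-2w$, and $w'$ decreases from $-1$ to $-2$. So $g(y)=-|y|-w(|y|)$ is a convex solution of \eqref{eq:osc} on $[-s/2,s/2]$, with slopes $\pm1$ at the ends. Continue it linearly outside this interval.

Label the state $x=y\sqrt n$ with $x$ and $f(x)=\sqrt n\,g(y)$. Let it bet $(f(x+1)-f(x-1))/2\in[-1,1]$. For almost all $y'$ we have $g''(y')\le g''(y)+4|y'-y|$. Hence
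$$\frac{f(x+1)+f(x-1)}2\le f(x)+\frac{g''(y)}{2\sqrt n}+\frac2n=\rho f(x)-\frac{|x|}n+\frac2n .$$
The next state $x'$ satisfies $f(x+b)=f(x')+|x+b-x'|$. So \eqref{eq:label} holds with $\lambda=2/n$. Every state has $f+|x|\le0$ and $|x|-f\le\Gamma(s)\sqrt n$, and Lemma~\ref{lem:label} applies.
\end{proof}

With $\sigma n$ states, we cancel the decay only near height $0$, where cancelling is cheapest. Elsewhere we use a grid whose spacing is twice the decay of one step.

\begin{lemma}\label{lem:grid}
If $S/n\to\sigma>0$, then $R(n,S)\le(C+O(e^{-2\sigma})+o(1))\sqrt n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:counter} we may assume that $\sigma$ exceeds a large absolute constant. Put $\eps=e^{-\sigma}$, and fix points $\eps=y_0<y_1<\cdots<y_k=1$ with gaps at most $\eps^2$. Let $K_0=\lceil n^{1/4}\rceil$. For $j\ge1$, let $K_j$ be an odd integer nearest to $\sqrt n/y_j$. The set $X$ of states consists of
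\begin{itemize}
\item the \emph{junctions} $\pm y_j\sqrt n$, for $0\le j\le k$;
\item the multiples $x$ of $1/K_0$ with $|x|\le y_0\sqrt n$;
\item the multiples $x$ of $2/K_j$ with $y_{j-1}\sqrt n\le|x|\le y_j\sqrt n$, for $1\le j\le k$.
\end{itemize}
Then $|X|/n\to\sum_j(y_j-y_{j-1})/y_j<\ln(1/\eps)=\sigma$. So $|X|\le S$ for large $n$.

Let $\omega(y)=2\eps^2+(2\eps-|y|)^+$. Suppose $x=y\sqrt n\in X$ is at distance at least $2$ from every junction. In the central zone, $x+b\in X$. In zone $j\ge1$, $x+b-\sign(x)/K_j\in X$, because $K_j$ is odd. In both cases $\rho x+b$ is within $\omega(y)/\sqrt n$ of $X$. Near the junctions we use only that every point of $[-\sqrt n,\sqrt n]$ is within $n^{-1/4}$ of $X$.

Let $g$ be the even solution on $[-2,2]$ of
$$\tfrac12g''-yg'+g+3\omega=0,\qquad g(0)=H(0),\quad g'(0)=0 .$$
Since $\int_{-2}^2\omega=O(\eps^2)$, Gronwall's inequality gives $|g-H|+|g'-H'|=O(\eps^2)$. Let $\chi$ satisfy $\chi(0)=\chi'(0)=0$ and $\chi''=\mathbf 1_{[-4,4]}$. Define
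$$f(x)=\sqrt n\,g(x/\sqrt n)-6n^{-1/4}\sum_{\text{junctions }a}\chi(x-a).$$
For $|x|\le\sqrt n+1$, the second term is $o(\sqrt n)$ and has slope $o(1)$. So $|x|-f(x)\le(C+O(\eps^2)+o(1))\sqrt n$ on $X$.

Apply Taylor's formula to $g$. For $\chi$, use convexity and $\chi(\rho x-a)-\rho\chi(x-a)=O(1/\sqrt n)$. Uniformly over $x=y\sqrt n\in X$, we get
\begin{equation}\label{eq:gain}
\frac{f(\rho x+1)+f(\rho x-1)}2\le\rho f(x)-\frac{3\omega(y)}{\sqrt n}-3n^{-1/4}\,\mathbf 1[x\text{ is within $2$ of a junction}]+o(n^{-1/2}).
\end{equation}

Let $F(z)=\min_{x\in X}(f(x)+|z-x|)$, a $1$-Lipschitz function. Since $H'(1)\approx1.15$, we have $|f'(z)|\le2$ for $|z|\le\sqrt n+1$, and $f'\ge1$ on $[\sqrt n,\sqrt n+1]$. Hence $F(z)\le f(z)+3\,\mathrm{dist}(z,X)$ for $|z|\le\sqrt n$, and $F(z)\le f(z)$ for $\sqrt n\le|z|\le\sqrt n+1$. By \eqref{eq:gain},
$$\frac{F(\rho x+1)+F(\rho x-1)}2\le\rho f(x)+o(n^{-1/2})\qquad\text{for all }x\in X .$$
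The machine starts at $0$, where $f(0)<0$. At $x$ it bets $(F(\rho x+1)-F(\rho x-1))/2$, and on bit $b$ it moves to a point attaining $F(\rho x+b)$. Then \eqref{eq:label} holds with $\lambda=o(n^{-1/2})$, and Lemma~\ref{lem:label} finishes the proof.
\end{proof}

Part 1 of Theorem~\ref{thm:main} follows from Lemma~\ref{lem:low1} and from Lemma~\ref{lem:counter} applied with $\min\{S,\lfloor s_*\sqrt n\rfloor\}$ states. Part 2 follows from Lemmas~\ref{lem:low2} and~\ref{lem:grid}.

\begin{remark}
Part 2 determines the excess over $C$ up to an absolute constant factor. We have not determined its exact value as a function of $\sigma$.
\end{remark}

\appendix

\section{Prediction with a Clock or with Coins}\label{apx:clock}

Both strategies use the capped function of \cite{AP}. Let $\hat H=H$ on $[-C,C]$ and $\hat H(y)=|y|-C$ elsewhere. Put $f(x)=\sqrt n\,\hat H(x/\sqrt n)$ and $\bt(x)=(f(\rho x+1)-f(\rho x-1))/2$. Almost everywhere $\frac12\hat H''\le y\hat H'-\hat H$, and the right side is Lipschitz. So Taylor's formula gives
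\begin{equation}\label{eq:AP}
\rho f(x)+b\,\bt(x)\ge f(\rho x+b)-O(1/n)\qquad\text{for }|x|\le2\sqrt n .
\end{equation}
If $\hat z$ is $z$ clipped to an interval containing $[-C\sqrt n,C\sqrt n]$, then $f(\hat z)+|z-\hat z|=f(z)$. Thus clipping costs nothing in \eqref{eq:label}.

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
Suppose first that the time is available. Fix a positive integer $K$, and let $m=\lceil\sqrt{n/K}\rceil$. The states are the integers $k$ with $|k|\le2K\sqrt n$, and the start state is $0$. At time $t$, state $k$ represents the height $x=\rho^{\,t\bmod m}k/K$. The strategy bets $\bt(x)$, and moves to the state whose height at the next time is nearest to $\rho x+b$.

Consider the rounding error at time $t$, apart from clipping. If $m$ divides $t$, it is at most $1/K$. Otherwise $\rho x+\rho^{\,t\bmod m}b$ lies on the current grid, so the error is at most $m/n$. By \eqref{eq:AP}, inequality \eqref{eq:label} holds at time $t$ with $\lambda$ equal to twice this error plus $O(1/n)$. The induction \eqref{eq:inv} allows $\lambda$ to depend on $t$. It bounds the regret by
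$$C\sqrt n+O\big(m+n/(mK)\big)=C\sqrt n+O\big(\sqrt{n/K}\big).$$
Take $K=\Theta(1/\eps^2)$.

Now suppose that transitions may be random. The states are the integers $x$ with $|x|\le\lceil C\sqrt n\rceil$, starting from $0$. The strategy bets $\bt(x)$, clips $\rho x+b$ to this range, and rounds to a neighboring integer without bias. The rounding has variance at most $|x|/n=O(1/\sqrt n)$, and $f''=O(1/\sqrt n)$. So rounding raises the expectation of $f$ by $O(1/n)$. Hence, for a fixed input, the pairs $(\E x_t,\E f(x_t))$ and the expected bets satisfy \eqref{eq:label} with $\lambda=O(1/n)$. The bound follows from \eqref{eq:inv}.
\end{proof}

\end{document}
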